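# Informativity for Prediction after the First Unpredictable Output

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noise-free data that do not identify a linear time-invariant (LTI) system may still determine its response to a given input. We ask which later output samples remain determined once one sample is not. We assume known bounds on the lag and order, and an initial trajectory at least as long as the lag bound. If the poles are known, the predictable instants form the zero set of a linear filter of the input, and this set can be arbitrary. We prove that, for every input, not knowing the poles removes finitely many arithmetic progressions from this set, except for at most $(N/d-1)^2$ instants in a progression of difference $d$, where $N$ is the order bound. For a single-output system whose poles are nondegenerate and not determined by the data, at most $(N-1)^2$ predictable samples follow the first unpredictable one. This bound is attained, and such samples can occur arbitrarily late.

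## I. Introduction

Predictors built from recorded trajectories underlie data-driven simulation [1] and predictive control [2]. Their classical guarantees require persistently exciting data [3]. The informativity approach [4] asks instead what all systems consistent with the data have in common.

Within this approach, Camlibel and Rapisarda [5] characterize the data that identify a minimal system of bounded lag and order. Stevens and Coulson [6] show that data can determine the response to a particular input without identifying the system. Their algorithm builds the response one sample at a time and stops at the first sample it cannot certify. Later work treats prediction from libraries of trajectories [7] and numerical measures of informativity [8]. These prediction results concern a whole initial segment of the response.

A terminal constraint, however, may concern a single instant. Individual predictions of unidentified models are assessed numerically in systems biology [9], but to our knowledge the set of instants at which they are exact has not been described. We therefore ask: *once the data fail to determine one output sample, which later samples can they still determine?*

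We make three contributions.

- First, we describe the predictable instants for any number of inputs and outputs and any lag and order bounds $L,N$ (Theorem 1). If both bounds are strict overestimates, predictability never returns (Corollary 1).
- Second, when $N\ge pL$, with $p$ the number of outputs, we obtain a dichotomy that can be checked from the data (Theorem 2). This covers all single-output problems. In the case of period one, we compute all predictable instants over the infinite horizon (Algorithm 1).
- Third, we show that the single-output bounds are attained (Theorem 3). In particular, six samples of a second-order system can determine the output at any prescribed odd time and at no other time.

Theorem 1 resembles the Skolem–Mahler–Lech theorem [10], but the input need not satisfy any recurrence, and we do not use that theorem. The main step counts the exponents missing from all the series $g,gf,gf^2,\dots$, with $f$ rational and $g$ arbitrary (Lemma 4). Orthogonality to all powers of a function also appears in the polynomial moment problem [11]. The use of a Wronskian to bound orders of vanishing is classical; see [12], and [13] for gaps in a single algebraic series.

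Section II recalls the representation we use, and Section III states the problem. Section IV contains the results. Section V works through an example, and Section VI concludes.

*Notation:* We identify a sequence $g$ on $\mathbb Z_{\ge0}$ with the formal series $\sum_t g(t)z^t$ and write $[z^t]g=g(t)$. The support $\operatorname{supp}g$ is the set of $t$ with $g(t)\ne0$. Its complement is the *zero set* of $g$. Its least element is $\operatorname{ord}g$, and its greatest common divisor is the *period* $\operatorname{per}g$. These conventions also apply to vector and matrix series. Intervals consist of integers, and $e_i$ is the $i$th unit vector.

## II. Preliminaries

An LTI behavior $\mathcal B$ is the set of sequences $w=(u,y)$ on $\mathbb Z_{\ge0}$, with $u(t)\in\mathbb R^m$ and $y(t)\in\mathbb R^p$, that satisfy
$$x(t+1)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)+Du(t)$$
for some $x$. Its order $n(\mathcal B)$ is the least possible state dimension. For a representation of that dimension, the lag $\ell(\mathcal B)$ is the observability index, and the *poles* are the eigenvalues of $A$, listed with multiplicity. Controllability is not assumed.

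We partition polynomial rows $r=\sum_jr_jz^j$ as $(r_u\;\,r_y)$, in accordance with $w$, and likewise polynomial matrices. The following is the standard row-reduced representation, written in the delay variable.

**Lemma 1** ([14], [15, Sec. 6.4]). A set $\mathcal B$ is an LTI behavior if and only if it is the solution set of
$$\sum_{j=0}^{k_i}r^i_j\,w(t-j)=0\qquad(t\ge k_i,\ i\in[1,p])\tag{1}$$
for some integers $0\le k_1\le\dots\le k_p$ and some polynomial matrix $R$ with rows $r^i$ of degree at most $k_i$ and with $R_y(0)$ invertible. In that case $\ell(\mathcal B)=k_p$, $n(\mathcal B)=\sum_ik_i$, and
$$\chi_R(z):=\frac{\det R_y(z)}{\det R_y(0)}=\det(I-zA).$$

Thus $\chi_R$ records exactly the nonzero poles.

## III. Problem Statement

The setting is that of [6], with an infinite horizon. For an unknown LTI behavior $\mathcal B^*$ we are given

- bounds $L\ge\ell(\mathcal B^*)$ and $N\ge n(\mathcal B^*)$,
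- a finite data trajectory $w^{\rm d}$ of $\mathcal B^*$,
- an initial trajectory $w^{\rm ini}$ of $\mathcal B^*$ of length $T_{\rm ini}\ge L$, placed at the times $[-T_{\rm ini},-1]$, and
- a future input $u:\mathbb Z_{\ge0}\to\mathbb R^m$.

An *explaining system* is an LTI behavior that obeys both bounds and can generate both $w^{\rm d}$ and $w^{\rm ini}$. Each has a unique response to $u$ that continues $w^{\rm ini}$. By [6, Lemma 2], this uniqueness requires $T_{\rm ini}$ to be at least the largest lag of an explaining system. Since $L$ can be lowered to that lag, assuming $T_{\rm ini}\ge L$ costs nothing further.

**Definition 1.** An instant $t\ge0$ is *predictable* if the responses of all explaining systems agree at time $t$. The set of predictable instants is $\mathcal P$.

Informativity for unique prediction over a horizon $T_{\rm f}$, as defined in [6], means $[0,T_{\rm f}-1]\subseteq\mathcal P$. In general, $\mathcal P$ need not be an interval.

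**Example 1.** For the data of [6, Example 1], the explaining systems are
$$y(t)=y(t-1)+u(t-1)+\lambda\big(u(t)+u(t-1)\big),\qquad\lambda\in\mathbb R.$$
Hence $t\in\mathcal P$ if and only if $\sum_{j=0}^t(u(j)+u(j-1))=0$. The input can give these sums any values, so every subset of $\mathbb Z_{\ge0}$ occurs as $\mathcal P$. •

All systems in Example 1 have the same pole. This turns out to be the reason that $\mathcal P$ has no structure there.

**Problem 1.** Describe $\mathcal P$ for an arbitrary input, and determine how many predictable instants can follow an unpredictable one when the data do not determine the poles.

Some statements simplify under a generic condition. We call a system *nondegenerate* if its poles $\mu_1,\dots,\mu_n$ satisfy $\mu_a^j\ne\mu_b^j$ for all $a\ne b$ and all $j\in[2,N]$.

## IV. Informativity at Individual Instants

We begin by parametrizing the explaining systems. Let $\mathcal K_j$ be the space of rows $r$ of degree at most $j$ such that $\sum_{l=0}^jr_lw(t-l)=0$ on every window of $j+1$ consecutive samples of $w^{\rm d}$ and of $w^{\rm ini}$. Up to the ordering of coordinates, this is the left kernel of their concatenated Hankel matrices of depth $j+1$. Both $\mathcal K_j$ and $z\mathcal K_j$ are contained in $\mathcal K_{j+1}$.

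For $k=(k_1\le\dots\le k_p)$, let $X_k$ be the set of matrices $R$ with rows $r^i\in\mathcal K_{k_i}$ and with $R_y(0)$ invertible. Call $k$ a *profile* if $k_p\le L$, $\sum_ik_i\le N$, and $X_k\neq\emptyset$. In that case $X_k$ is open and dense in the vector space $\prod_i\mathcal K_{k_i}$. The least profile in the next lemma is a form of the data invariants of [5].

**Lemma 2.** The explaining systems are exactly the systems (1) with $k$ a profile and $R\in X_k$. There is a profile $\nu$ such that $\nu\le k$ entrywise, and hence $X_\nu\subseteq X_k$, for every profile $k$.

*Proof.* A finite trajectory that satisfies (1) wherever the equations apply can be continued indefinitely, because $R_y(0)$ is invertible. With Lemma 1, this proves the first claim.

The spaces $V_j=\{r_y(0):r\in\mathcal K_j\}$ increase with $j$. Put $\nu_i=\min\{j:\dim V_j\ge i\}$. If $R\in X_k$, the first $i$ rows of $R_y(0)$ are independent elements of $V_{k_i}$, so $\nu_i\le k_i$. Choosing $r^i\in\mathcal K_{\nu_i}$ successively with independent $r^i_y(0)$ shows that $X_\nu\ne\emptyset$. ∎

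For a row $r$ of degree at most $L$ and a continuation $w=(u,y)$ of $w^{\rm ini}$, define the residual
$$r[w]=\sum_{t\ge0}z^t\sum_jr_jw(t-j)=r_uu+r_yy+\iota_r .$$
Here $\iota_r$ is a polynomial of degree at most $\deg r$ that depends only on $r$ and $w^{\rm ini}$. The response $w^R=(u,y^R)$ of $R\in X_k$ is determined by $R[w^R]=0$, so
$$y^R=-R_y^{-1}(R_uu+\iota_R).\tag{2}$$
It does not depend on $k$, and each sample $y^R(t)$ is a rational function of $R$.

We now vary one row of $R$. A *line* in $X_k$ is a triple $(R,i,r)$ with $R\in X_k$, $i\in[1,p]$ and $r\in\mathcal K_{k_i}$. To it we attach the series
$$\xi=R_y^{-1}e_i,\qquad f=r_y\xi-(r_y\xi)(0),\qquad g=\xi\,r[w^R].$$
Subtracting a constant multiple of $r^i$ from $r$ changes neither $f$ nor $g$, so we may arrange that $f=r_y\xi$.

**Lemma 3.** Consider a line with $f=r_y\xi$. Let $n=\sum_jk_j$ and $R^\lambda=R-\lambda e_ir$.

1. For all real $\lambda$ we have $R^\lambda\in X_k$ and
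$$\chi_{R^\lambda}=(1-\lambda f)\chi_R,\qquad y^{R^\lambda}=y^R+\frac{\lambda g}{1-\lambda f}.\tag{3}$$
In particular, $f$ is a ratio of polynomials of degree at most $n$.
2. Every $t\in\mathcal P$ satisfies
$$[z^t]\,gf^j=0\quad\text{for all }j\ge0.\tag{4}$$
3. If $f\ne0$ and the system $(k,R)$ is nondegenerate, then $\operatorname{per}f=1$.

*Proof.* The rank-one determinant formula gives $\det R_y^\lambda=(1-\lambda f)\det R_y$, and $f(0)=0$. For a scalar series $\psi$,
$$R^\lambda[(u,y^R+\xi\psi)]=e_i\big((1-\lambda f)\psi-\lambda r[w^R]\big).$$
These two identities prove (3), and $f=(\chi_R-\chi_{R^1})/\chi_R$.

If $t\in\mathcal P$, the polynomial $\sum_j\lambda^{j+1}[z^t]gf^j$ vanishes for all $\lambda$. This proves (4).

Finally, let $f\neq0$ and $d=\operatorname{per}f$. Then $f(1/s)$ is a nonzero, strictly proper rational function of $s^d$, and it can be written with denominator $s^n\chi_R(1/s)=\det(sI-A)$. Its reduced denominator is therefore a nonconstant polynomial in $s^d$ that divides $\det(sI-A)$. Hence $d\le N$, and $d$ of the poles have the same $d$th power. Nondegeneracy forces $d=1$. ∎

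The series $g$ depends on the input and may be arbitrary. One might therefore expect that (4) can be arranged at many instants. The next lemma shows that it cannot.

**Lemma 4.** Let $f\ne0$ be a real power series with $f(0)=0$ that is a ratio of polynomials of degree at most $n$. Put $v=\operatorname{ord}f$ and $d=\operatorname{per}f$. Let $g$ be any real scalar or vector series, and let $\tau\in\operatorname{supp}g$. Then (4) holds for at most
$$\Big(\frac vd-1\Big)\Big(\frac nd-1\Big)$$
instants $t\in\tau+d\mathbb Z_{\ge0}$.

*Proof.* Pass to a component of $g$ whose support contains $\tau$. Lower $\tau$ to the least element of that support in its class modulo $d$. Terms of $g$ in other classes play no role and can be discarded.

Write $f=f_1/f_2$ in lowest terms with $f_2(0)=1$. This form is unique, and $f$ is unchanged when $z$ is multiplied by a $d$th root of unity. So $f_1$ and $f_2$ are polynomials in $z^d$. After dividing $g$ by $z^\tau$ and replacing $z^d$ by $z$, we may assume $d=1$, $\tau=0$ and $g(0)\ne0$. After scaling $f$, we may also assume $f=z^vh$ with $h(0)=1$.

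Let $\alpha=\log h$, let $s$ be an indeterminate, and write $\partial=\partial/\partial s$. Define
$$\Phi(s,z)=g(z)e^{s\alpha(z)}=\sum_{a\ge0}\varphi_a(s)z^a.$$
The $\varphi_a$ are polynomials, and for integers $j\ge0$,
$$\varphi_a(j)=[z^{a+jv}]\,gf^j.\tag{5}$$
For $c\in[0,v-1]$, let $\Phi_c$ be the part of $\Phi$ whose exponents of $z$ are congruent to $c$ modulo $v$. Let $a_c$ be the order of $\Phi_c$ in $z$. We bound the numbers $a_c$ and then the degrees of the polynomials $\varphi_{a_c}$.

*Step 1: orders.* Let $\zeta$ be a primitive $v$th root of unity. Since $\partial\Phi=\alpha\Phi$, the Wronskian in $s$ of the series $\Phi(s,\zeta^lz)$, $l\in[0,v-1]$, equals
$$\prod_l\Phi(s,\zeta^lz)\prod_{l<l'}\big(\alpha(\zeta^{l'}z)-\alpha(\zeta^lz)\big).\tag{6}$$
The first product has order zero.

Suppose $\omega^v=1$ and $\omega\ne1$. The polynomial $f_1(\omega z)f_2(z)-f_1(z)f_2(\omega z)$ is nonzero, because $d=1$. Its coefficient of $z^{2n}$ vanishes. Therefore
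$$\operatorname{ord}\big(\alpha(\omega z)-\alpha(z)\big)=\operatorname{ord}\big(f(\omega z)-f(z)\big)-v\le2n-1-v.$$

On the other hand, $\Phi(s,\zeta^lz)=\sum_c\zeta^{lc}\Phi_c(s,z)$. So (6) is a nonzero constant times the Wronskian of $\Phi_0,\dots,\Phi_{v-1}$, whose column $c$ has order at least $a_c$. It follows that all $a_c$ are finite and
$$\sum_ca_c\le\binom v2(2n-1-v).\tag{7}$$

*Step 2: degrees.* Fix $c$, and let $J=\{b:a_b<a_c\}$ and $i=|J|$. We claim that $\deg\varphi_{a_c}\le i$.

Split $\alpha=\sum_b\alpha_b$ by classes of exponents modulo $v$. Then
$$\partial\Phi_b=\sum_{b'}\alpha_{b-b'}\Phi_{b'},$$
with indices modulo $v$, and every $\alpha_b$ is divisible by $z$. Modulo $z^{a_c+1}$, all terms with $b'\notin J$ vanish. The vector $\Phi_J=(\Phi_b)_{b\in J}$ therefore satisfies
$$\partial\Phi_J\equiv E\Phi_J,\qquad\partial\Phi_c\equiv\varepsilon\Phi_J\pmod{z^{a_c+1}},$$
where the matrix $E$ and the row $\varepsilon$ are independent of $s$ and divisible by $z$.

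Let $\pi(X)=\det(XI-E)$, with $\pi=1$ if $J$ is empty. By Cayley–Hamilton, $\pi(\partial)\Phi_J\equiv\pi(E)\Phi_J=0$. Hence $\pi(\partial)\partial\Phi_c\equiv0$. But $\pi(X)-X^i$ is divisible by $z$, and $\Phi_c\equiv\varphi_{a_c}z^{a_c}$. Thus $\partial^{i+1}\varphi_{a_c}=0$, as claimed.

The $a_c$ are distinct, so $i$ takes each value in $[0,v-1]$ once. Consequently
$$\sum_c\deg\varphi_{a_c}\le\binom v2.\tag{8}$$

*Step 3: counting.* Suppose $t\equiv c\pmod v$ satisfies (4). There are $(a_c-c)/v$ possibilities with $t<a_c$. Otherwise $t=a_c+jv$ with $j\ge0$, and by (5) the integer $j$ is a root of the nonzero polynomial $\varphi_{a_c}$. By (7), (8) and $\sum_cc=\binom v2$, the total number of such $t$ is at most
$$\frac1v\binom v2(2n-2-v)+\binom v2=(v-1)(n-1).\qquad∎$$

We can now separate the effect of the unknown poles from the remaining uncertainty. Let $\mathcal P^\circ\supseteq\mathcal P$ be the set of instants at which all explaining systems with the same nonzero poles as $\mathcal B^*$ agree.

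**Theorem 1.** In the setting of Section III, the following hold.

1. $\mathcal P^\circ$ is the zero set of $(Q_1u+Q_0)/\chi^*$. Here $\chi^*=\det(I-zA)$ for $\mathcal B^*$, and the polynomial matrix $Q_1$ and polynomial vector $Q_0$ have degree at most $N$ and do not depend on $u$.
2. For every $u$ there is a finite, possibly empty, union $\mathcal A$ of progressions $\tau+d\mathbb Z_{\ge0}$, with $d\in[1,N]$, such that
$$\mathcal P\setminus\mathcal A=\mathcal P^\circ\setminus\mathcal A$$
and each of these progressions contains at most $(N/d-1)^2$ predictable instants.
3. If some explaining system of least order is nondegenerate, then $\mathcal A$ can be taken to be empty or a single half-line, which contains at most $(N-1)^2$ predictable instants.

*Proof.* Let $R^*\in X_{k^*}$ represent $\mathcal B^*$.

(1) Suppose $\chi_R=\chi^*$. By (2) and Cramer's rule, $\chi^*(y^R-y^{R^*})=Q_1^Ru+Q_0^R$, where $Q_1^R$ and $Q_0^R$ have degree at most $N$ and do not depend on $u$. The pairs $(Q_1^R,Q_0^R)$ span a finite-dimensional space. Stacking a basis gives $Q_1$ and $Q_0$.

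(2) Let $\mathcal A$ be the union of the sets $\operatorname{supp}g+(\operatorname{per}f)\mathbb Z_{\ge0}$ over all lines with $f\ne0$, in all profiles. For these lines, $\operatorname{per}f\le\operatorname{ord}f\le N$. Progressions with the same difference and residue are nested, so finitely many of them cover $\mathcal A$. Lemmas 3 and 4 give the bound for each. It remains to show that any $t\in\mathcal P^\circ\setminus\mathcal A$ is predictable.

Fix a profile $k$. Call row $i$ *active* if some line $(R,i,r)$ in $X_k$ has $f\ne0$. Rescaling a row changes neither $\chi_R$ nor $y^R$. So, by (3), their derivatives in the direction $-e_ir$ are $-f\chi_R$ and $g$. In particular, all derivatives of $\chi_R$ with respect to inactive rows vanish.

If row $i$ is active, then $f\ne0$ for an open dense set of pairs $(R,r)$, because the coefficients of $f$ are rational in $(R,r)$. For these pairs, $t\notin\mathcal A$ gives $g(t)=0$. By continuity, all derivatives of $y^R(t)$ with respect to active rows vanish.

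First take $k=k^*$. Let $R$ lie in a small product of balls around the rows of $R^*$. Replace the active rows of $R$ by those of $R^*$, and call the result $R'$. Then $y^R(t)=y^{R'}(t)$. Also $\chi_{R'}=\chi^*$, since $R'$ and $R^*$ differ only in inactive rows. As $t\in\mathcal P^\circ$, we get $y^R(t)=y^{R^*}(t)$. A rational function that is constant on an open set is constant. So this equality holds on all of $X_{k^*}$, and in particular on $X_\nu$.

Now take any profile $k$, and fix $R^\circ\in X_\nu$. Every row $i$ with $k_i>\nu_i$ is active: taking $r$ to be $z$ times row $i$ of $R^\circ$ gives $f=z$. For $R\in X_k$ near $R^\circ$, replace the active rows by those of $R^\circ$. This preserves $y^R(t)$ and gives an element of $X_\nu$. Hence $y^R(t)=y^{R^*}(t)$ near $R^\circ$, and so on all of $X_k$. By Lemma 2, $t\in\mathcal P$.

(3) A system of least order has profile $\nu$. Take a nondegenerate one, and multiply its $i$th row by $k_i-\nu_i$ factors $1-\mu z$, with all the real numbers $\mu$ generic. This produces a nondegenerate element of $X_k$.

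Nondegeneracy is the nonvanishing of a symmetric polynomial in the poles, and hence of a rational function of $R$. It therefore holds on an open dense subset of each $X_k$. The proof of (2) is unchanged if $\mathcal A$ is defined using only lines through these subsets. By Lemma 3, all progressions then have difference one. ∎

Predictability can return only if at least one of the prior bounds is exact.

**Corollary 1.** If $\ell(\mathcal B^*)<L$ and $n(\mathcal B^*)<N$, then no predictable instant follows an unpredictable one.

*Proof.* Put $\kappa=\min\{L,N-\sum_{i<p}\nu_i\}$. By Lemma 2, $\kappa>\nu_p$, the tuple $(\nu_1,\dots,\nu_{p-1},\kappa)$ is a profile, and every profile has $k_p\le\kappa$.

Let $t_0\notin\mathcal P$ and $R\in X_\nu$. Choose an explaining $R'$ with $y^{R'}(t_0)\ne y^R(t_0)$. Since $R'[w^R]=R'_y(y^R-y^{R'})$ and $R'_y(0)$ is invertible, some row $r\in\mathcal K_\kappa$ of $R'$ has $\operatorname{ord}r[w^R]\le t_0$. The line $(R,p,r)$ in the profile above thus has $\operatorname{ord}g\le t_0$.

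The row $zr^p$ lies in $\mathcal K_\kappa$. Its residual along $w^R$ is zero, because $r^p$ also annihilates the last $\nu_p+1$ samples of $w^{\rm ini}$. Adding $\mu zr^p$ to $r$ therefore preserves $g$ and adds $\mu z$ to $f$, so we may assume $\operatorname{ord}f=1$. Then $\operatorname{ord}gf^j=\operatorname{ord}g+j$, and (4) fails for all $t\ge t_0$. ∎

We next make Theorem 1 explicit when $N\ge pL$, that is, when the order bound follows from the lag bound. For $p=1$ this is no restriction: lag and order coincide, so $L$ can be replaced by $\min\{L,N\}$.

In this case $X=X_{(L,\dots,L)}$ contains every $X_k$. Left multiplication by an invertible constant matrix preserves $X$, $y^R$ and $\chi_R$. Fix $R\in X$ with $R_y(0)=I$, and let the rows of $S$ be a basis of $\{r\in\mathcal K_L:r_y(0)=0\}$. Both are obtained from the data by solving linear equations. Define
$$F=S_yR_y^{-1},\qquad\delta=S[w^R],\qquad\gamma=R_y^{-1}\otimes\delta.$$
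The elements of $X$ with the same normalization as $R$ are the matrices $R-\Lambda S$, with $\Lambda$ constant. Solving $(R-\Lambda S)[w]=0$ gives
$$y^{R-\Lambda S}-y^R=R_y^{-1}(I-\Lambda F)^{-1}\Lambda\delta.\tag{9}$$

**Theorem 2.** Suppose $N\ge pL$.

1. All explaining systems have the same poles if and only if $F=0$. In that case $\mathcal P$ is the zero set of $\gamma$.
2. Suppose $F\ne0$. Put $v=\operatorname{ord}F\in[1,L]$, $d=\operatorname{per}F$, and $\mathcal A=\operatorname{supp}\gamma+d\mathbb Z_{\ge0}$. Every instant outside $\mathcal A$ is predictable. In each class modulo $d$, at most $(v/d-1)(pL/d-1)$ instants of $\mathcal A$ are predictable.
3. If $F\neq0$ and $\mathcal B^*$ is nondegenerate, then $d=1$. For every input, at most $(L-1)(pL-1)$ predictable instants then follow the first unpredictable one.

*Proof.* We start with two observations. First, if an explaining system has a row $r^i$ with $k_i<L$, then $zr^i$ is a combination of the rows of $S$. In that case $\operatorname{ord}F=\operatorname{ord}S_y=1$.

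Second, let $\theta\in\mathbb R^p$ be nonzero, let $\beta$ be a constant row, and choose an invertible $M$ with $M\theta=e_1$. The line $(MR,1,\beta S)$ in $X$ has
$$f=\beta F\theta,\qquad g=R_y^{-1}\theta\,\beta\delta.\tag{10}$$

(1) If $F=0$, all explaining systems have order $pL$ by the first observation. They also share the same normalized $R_y$, so they have the same poles. The description of $\mathcal P$ follows from (9). If $F\ne0$, some line (10) has $f\ne0$, and the poles vary along it by (3).

(2) The entries of $(I-\Lambda F)^{-1}\Lambda$ are series in $z^d$. Hence (9) is supported in $\mathcal A$.

Let $\tau$ be the least element of $\mathcal A$ in a class modulo $d$, so that $\gamma(\tau)\ne0$. Choose a finite subset of $\operatorname{supp}F$ that contains $v$ and has greatest common divisor $d$. We require that $f$ in (10) be nonzero at these exponents and that $g(\tau)\ne0$. Each requirement is the nonvanishing of a nonzero bilinear map of $(\beta,\theta)$, so all can be met at once. Then $\operatorname{ord}f=v$ and $\operatorname{per}f=d$, and Lemmas 3 and 4 apply with $n=pL$.

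(3) Replacing $R$ by $R-\Lambda S$ replaces $F$ by $F(I-\Lambda F)^{-1}$, which is again a series in $z^d$. By symmetry, $d$ does not depend on $R$. If $n(\mathcal B^*)<pL$, the first observation gives $d=1$. Otherwise let $R$ represent $\mathcal B^*$, and apply Lemma 3 to a line (10) with $\operatorname{per}f=d$. Again $d=1$. Thus $\mathcal A$ is empty or a half-line, and it contains every unpredictable instant. The bound follows from part 2. ∎

When $d=1$ and $\delta\ne0$, these proofs give a finite procedure, in exact arithmetic, that finds all of $\mathcal P$.

**Algorithm 1: All Predictable Instants**

*Input:* $R$, $S$ and $u$, where $N\ge pL$, $F\ne0$, $\operatorname{per}F=1$ and $\delta\ne0$.

1. Simulate $w^R$ until $t_0=\operatorname{ord}\delta$ is found.
2. Choose a line (10) with $\operatorname{ord}f=v$, $\operatorname{per}f=1$ and $g(t_0)\ne0$. Replace $g$ by a component of order $t_0$, divided by $z^{t_0}$.
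3. Expand the series $\Phi$ of Lemma 4 until $a_c$ and $\varphi_{a_c}$ are known for all $c\in[0,v-1]$.
4. For each $c$, list the instants $t_0+t$ with $0\le t<a_c$ and $t\equiv c\pmod v$. Also list $t_0+a_c+jv$ for each integer root $j\ge0$ of $\varphi_{a_c}$.
5. Return $[0,t_0-1]$ and those listed instants at which the coefficient of (9), a polynomial in $\Lambda$, vanishes identically. The prediction at a returned instant $t$ is $y^R(t)$.

By Step 3 of Lemma 4, the list contains every predictable instant from $t_0$ on, so the algorithm returns exactly $\mathcal P$. By (7), each $a_c$ is less than $pL^3$. The list is therefore fixed by the inputs up to time $t_0+pL^3$. No choice of later inputs can make an unlisted instant after $t_0$ predictable.

The listed instants themselves can be arbitrarily late. Data collected under delayed feedback show this, and they attain the single-output bounds.

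**Theorem 3.** Let $m=p=1$ and $L=N=dn$, with $d\ge1$ and $n\ge2$. There are a system $\mathcal B^*$, a data trajectory of length $3N$, and an initial trajectory for which $\operatorname{ord}F=N$, $\operatorname{per}F=d$, and the following holds. For every integer $K\ge n-2$, some input gives $\mathcal A=d\mathbb Z_{\ge0}$ in Theorem 2, with
$$0\notin\mathcal P,\qquad|\mathcal P\cap\mathcal A|=(n-1)^2,\qquad d(nK+1)\in\mathcal P.$$
If $d=1$, then $\mathcal B^*$ can be taken nondegenerate. In particular, for $N=2$ we obtain $\mathcal P=\{2K+1\}$.

*Proof.* Consider the system $y(t)=y(t-N+d)+u(t-N)$, with the zero initial trajectory of length $N$. Define $\eta$ by $\eta(t)=0$ on $[-N,N-2]$, $\eta(N-1)=1$, and
$$\eta(t)=\eta(t-N+d)+\eta(t-2N)\qquad(t\ge N).$$
Set $y^{\rm d}(t)=\eta(t)$ and $u^{\rm d}(t)=\eta(t-N)$ on $[0,3N-1]$. This is a trajectory of the system under the feedback $u(t)=y(t-N)$.

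For $t\in[N,3N-1]$, the vector $(u^{\rm d}_{[t-N,t]},y^{\rm d}_{[t-N,t-1]})$ is $\eta_{[t-2N,t-1]}$ with the entry $\eta(t-N)$ repeated. These $2N$ windows of $\eta$ form an anti-triangular matrix with unit anti-diagonal, so they span $\mathbb R^{2N}$. Hence the feedback law is the only row of $S$. With $\rho=1-z^{N-d}$, we may take
$$R=(-z^N\;\;\rho),\qquad S=(-1\;\;z^N),\qquad F=z^N/\rho.$$
Thus $\operatorname{ord}F=N$ and $\operatorname{per}F=\gcd(N,N-d)=d$.

We have $\gamma=-(\rho-z^{2N})u/\rho^2$. The input $u=\rho^{K+2}/(\rho-z^{2N})$ gives $\gamma=-\rho^K$, so $\mathcal A=d\mathbb Z_{\ge0}$. With $x=z^d$, the difference (9) becomes
$$-\sum_{j\ge0}\lambda^{j+1}x^{nj}(1-x^{n-1})^{K-j}.\tag{11}$$
Its constant term is $-\lambda$, so $0\notin\mathcal P$.

Let $G=\bigcup_{l\ge0}[l(n-1),ln]$ be the set of nonnegative integer combinations of $n-1$ and $n$. It omits
$$\sum_{l=0}^{n-3}(n-2-l)=\frac{(n-1)(n-2)}2$$
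nonnegative integers, a case of Sylvester's classical count. All of them are less than $(n-1)(n-2)\le nK$.

In (11), the terms with $j\le K$ have their exponents of $x$ in $G\cap[0,nK]$. The terms with $j>K$ have them in $n(K+1)+G$. Three disjoint sets of exponents are therefore absent:

- the gaps of $G$;
- the $n-1$ integers in $[nK+1,nK+n-1]$;
- the gaps of $G$ shifted by $n(K+1)$.

Together they give $(n-1)(n-2)+(n-1)=(n-1)^2$ predictable instants in $\mathcal A$. By Theorem 2 there are no others.

Finally, let $d=1$. Any explaining system $R-\lambda S$ can serve as $\mathcal B^*$, and its poles are the roots of $s^N-s-\lambda$. Repeated roots occur for only finitely many $\lambda$. For each root of unity $\omega\ne1$ of order at most $N$, the equation $(\omega s)^N-\omega s=s^N-s$ has finitely many solutions. So all but finitely many $\lambda$ give a nondegenerate system. ∎

## V. Numerical Example

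Take $L=N=2$ and the true system $y(t)=y(t-1)+u(t-2)$, with a zero initial trajectory. The construction in Theorem 3 gives the data
$$u^{\rm d}=(0,0,0,1,1,1),\qquad y^{\rm d}=(0,1,1,1,1,2).$$
The explaining systems are
$$y(t)=y(t-1)+u(t-2)+\lambda\big(y(t-2)-u(t)\big),\qquad\lambda\in\mathbb R.$$
Their responses to the input $u=(1-z)^5/(1-z-z^4)$ begin as follows.

| $t$ | $u(t)$ | $y(t)$ |
|---|---|---|
| 0 | $1$ | $-\lambda$ |
| 1 | $-4$ | $3\lambda$ |
| 2 | $6$ | $1-3\lambda-\lambda^2$ |
| 3 | $-4$ | $-3+\lambda+2\lambda^2$ |
| 4 | $2$ | $3-\lambda^2-\lambda^3$ |
| 5 | $-3$ | $-1+\lambda^3$ |
| 6 | $3$ | $1-\lambda^4$ |
| **7** | $-1$ | $\mathbf{-2}$ |
| 8 | $1$ | $1-\lambda^5$ |

Algorithm 2 of [6] stops at $t=0$, and each of the first seven outputs is unbounded over the explaining systems. Nevertheless, the data prove that $y(7)=-2$.

In Algorithm 1 we have $t_0=0$, $f=z^2/(1-z)$, and
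$$\Phi=-(1-z)^{3-s}=-1+(3-s)z+\cdots.$$
Thus $a_0=0$ and $a_1=1$, and the only root is $s=3$. The list consists of the single instant $1+2\cdot3=7$, so $\mathcal P=\{7\}$. This list depends only on $u(0)$ and $u(1)$. After those two inputs, no continuation can make any instant other than $7$ predictable.

## VI. Conclusion

We described the instants at which noise-free data determine the output of an unidentified LTI system. With known poles, they form the zero set of a linear filter. Unknown poles remove arithmetic progressions from this set, with a number of exceptions bounded independently of the input and the horizon. For one output and nondegenerate, undetermined poles, the largest possible number of predictable samples after the first failure is exactly $(N-1)^2$ when $L=N$.

We have not determined whether the bound $(L-1)(pL-1)$ is optimal for $p\ge2$. The complexity of the last step of Algorithm 1 and a version for noisy data also remain open.

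## References

[1] I. Markovsky and P. Rapisarda, "Data-driven simulation and control," *Int. J. Control*, vol. 81, no. 12, pp. 1946–1959, 2008.

[2] J. Coulson, J. Lygeros, and F. Dörfler, "Data-enabled predictive control: In the shallows of the DeePC," in *Proc. European Control Conf.*, 2019, pp. 307–312.

[3] J. C. Willems, P. Rapisarda, I. Markovsky, and B. L. De Moor, "A note on persistency of excitation," *Systems & Control Letters*, vol. 54, no. 4, pp. 325–329, 2005.

[4] H. J. van Waarde, J. Eising, M. K. Camlibel, and H. L. Trentelman, "The informativity approach: To data-driven analysis and control," *IEEE Control Systems Magazine*, vol. 43, no. 6, pp. 32–66, 2023.

[5] M. K. Camlibel and P. Rapisarda, "Beyond the fundamental lemma: From finite time series to linear system," arXiv:2405.18962.

[6] J. Stevens and J. Coulson, "Informativity for data-driven prediction," arXiv:2604.11726.

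[7] C. De Persis and P. Tesi, "Machines that predict trajectories from templates," arXiv:2607.11551.

[8] D. Li, K. Zhang, Z. Li, and Z. Song, "Quantifying data informativity for behavioral system characterization," arXiv:2612.45151.

[9] C. Kreutz, A. Raue, and J. Timmer, "Likelihood based observability analysis and confidence intervals for predictions of dynamic models," *BMC Systems Biology*, vol. 6, art. 120, 2012.

[10] C. Lech, "A note on recurring series," *Arkiv för Matematik*, vol. 2, pp. 417–421, 1953.

[11] F. Pakovich and M. Muzychuk, "Solution of the polynomial moment problem," *Proc. London Math. Soc.*, vol. 99, pp. 633–657, 2009.

[12] W. D. Brownawell and D. W. Masser, "Vanishing sums in function fields," *Math. Proc. Cambridge Philos. Soc.*, vol. 100, pp. 427–434, 1986.

[13] S. Dutter, "Gaps in Taylor series of algebraic functions," arXiv:1410.6705.

[14] J. C. Willems, "From time series to linear system, Part I: Finite dimensional linear time invariant systems," *Automatica*, vol. 22, no. 5, pp. 561–580, 1986.

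[15] T. Kailath, *Linear Systems*. Prentice-Hall, 1980.
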